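\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}

\begin{document}

\title{A L\'evy--Khintchine characterization of monotone extended relative entropies with equal parameters $\alpha=\beta>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Furuichi characterized a two-parameter extended relative entropy by an additivity law with weights $Z(\alpha)$ and $Z(\beta)$, where $Z(t)=\sum_j x_j^ty_j^{1-t}$. We keep this law for product distributions, add monotonicity under transition matrices, and determine how far uniqueness fails when $\alpha=\beta>1$. For strictly positive distributions on finite sets, every solution is $Z(\alpha)$ times a unique L\'evy--Khintchine operator applied to the R\'enyi relative entropy as a function of its order. Every nonnegative second-order coefficient and every L\'evy measure occurs. We also obtain sharp lower bounds for the constants in the basic examples, and we list all jointly convex solutions.

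\section{Introduction}

The relative entropy $D_1(X\|Y)=\sum_j x_j\log(x_j/y_j)$ was characterized by Hobson \cite{Hob}. Furuichi \cite{Fur} gave a characterization, by continuity, symmetry and additivity, of its two-parameter extension
$$
D_{\alpha,\beta}(X\|Y)=\frac{Z_E(\alpha)-Z_E(\beta)}{\alpha-\beta},\qquad Z_E(t)\equiv\sum_j x_j^ty_j^{1-t},\quad E=(X,Y).
$$
For product distributions, his additivity axiom (TR3) reads
\begin{equation}\label{add}
D(E\otimes F)=Z_F(\beta)D(E)+Z_E(\alpha)D(F).
\end{equation}
He also showed that $D_{\alpha,\beta}$ is monotone and jointly convex when $\alpha,\beta\ge0$ lie on opposite sides of $1$.

If the two weights are different functions, Eq.(\ref{add}) and symmetry determine $D$ up to a constant, as one sees by exchanging $E$ and $F$. This exchange occurs in the proof in \cite{Fur}, and Leinster \cite{Lei} used it to remove all regularity assumptions in the one-parameter case. It gives no information when $\alpha=\beta$.

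For $\alpha=\beta=1$, monotonicity takes its place. Mu, Pomatto, Strack and Tamuz \cite{MPST} proved that monotone additive divergences are positive mixtures of R\'enyi relative entropies. See \cite{FFHT,Haa,Bal} for extensions to several distributions. Other product laws have been studied for quantities which are sums over the letters. We mention the weighted additive entropies of Sander \cite{San} and the recent classification of tensorizable $f$-divergences \cite{CCY}.

Here we treat $\alpha=\beta>1$, for strictly positive distributions, assuming neither a sum form nor continuity. The natural candidate $\lim_{\beta\to\alpha}D_{\alpha,\beta}=Z_E'(\alpha)$ is not monotone. The obvious monotone solutions are $Z_E(\alpha)$ times a positive mixture of R\'enyi relative entropies, and \cite{MPST} suggests that there are no others. There are many others. For example, put $K_E=\log Z_E$, so that $K_E''(\alpha)$ is the variance of $\log(x_j/y_j)$ under the escort distribution $x_j^\alpha y_j^{1-\alpha}/Z_E(\alpha)$. Then
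\begin{equation}\label{example}
Z_E(\alpha)\{K_E''(\alpha)+cK_E(\alpha)\}\ \mbox{ is monotone}\iff c\ge c_\alpha\equiv\frac1{\alpha^2}+\frac1{(\alpha-1)^2}.
\end{equation}
The closest earlier example known to us is due to Boes, Ng and Wilming \cite{BNW}, who built a Schur concave function from the entropy and the variance of surprisal. Their relative version depends on the initial reference distribution.

Our main theorem says that every monotone solution is made of derivatives of the R\'enyi relative entropy in its order at $\alpha$, up to the second, and a compensated integral over the other orders. The proof follows the plan of \cite{MPST}: a comparison of large samples, followed by the Riesz theorem. Their comparison theorem cannot be applied, because it needs a strict inequality at the order $\alpha$, and the weight $Z_E(\alpha)^n$ then hides everything else. We prove a sharp comparison theorem for pairs whose R\'enyi relative entropies touch at $\alpha$.

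Section 2 fixes notation and reviews the other values of the parameters. Section 3 contains the representation theorem. Section 4 characterizes the admissible constants and proves Eq.(\ref{example}). Section 5 determines the jointly convex solutions.

\section{Review of monotonicity and of the uniqueness theorems}

A {\it pair} $E=(X,Y)$ consists of two strictly positive probability distributions on the same finite set. It is {\it trivial} if $X=Y$. Products are taken componentwise, and $E^n$ is the $n$-fold product. We write $E\succeq F$ if $F=(WX,WY)$ for a transition probability matrix $W$.

\begin{Ax}
A real-valued function $D$ on pairs is called a {\rm solution} if it satisfies the following conditions.
\begin{itemize}
\item[{\rm(P1)}] Monotonicity: $E\succeq F$ implies $D(E)\ge D(F)$.
\item[{\rm(P2)}] Additivity: Eq.(\ref{add}) holds for all pairs $E$ and $F$.
\end{itemize}
\end{Ax}
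By (P1), a solution is symmetric and takes its minimum value on every trivial pair. By (P2), this value is $0$.

The {\it log-ratios} of $E$ are $\ell_j=\log(x_j/y_j)$, with minimum $\ell_E^-$ and maximum $\ell_E^+$. Thus $Z_E(t)=\sum_jy_je^{t\ell_j}$. Conversely, any finite sum of real exponentials with positive coefficients, equal to $1$ at $t=0$ and $t=1$, is some $Z_E$. We put
$$
g(t)=t(t-1),\qquad r(t)=\max(t,1-t),\qquad \sigma=r/g,\qquad R_E=\sigma K_E .
$$
Then $R_E(t)$ is the R\'enyi relative entropy of order $t$ of $(X,Y)$ for $t\ge1/2$, and that of order $1-t$ of $(Y,X)$ for $t\le1/2$. It extends continuously to $\Rb=[-\infty,\infty]$, with
$$
R_E(1)=K_E'(1),\quad R_E(0)=-K_E'(0),\quad R_E(\pm\infty)=\pm\ell_E^\pm,\quad 0\le R_E\le\max_j|\ell_j|.
$$

\begin{The}{\bf(\cite{Bla})}\label{bla}
Put $H_E(u)=\sum_j(x_j-e^uy_j)_+$. Then $E\succeq F$ if and only if $H_E\ge H_F$ on $\R$.
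\end{The}

Integration letter by letter gives
\begin{equation}\label{lap}
\int_\R e^{(t-1)u}H_E(u)\,du=\frac{Z_E(t)}{g(t)},\qquad {\rm Re}\,t>1 .
\end{equation}
Hence $Z_E$ determines $H_E$, and a monotone function depends only on $Z_E$. Since $H_E-H_F$ has compact support, analytic continuation gives, for all $t$,
\begin{equation}\label{diff}
Z_E(t)-Z_F(t)=g(t)\int_\R e^{(t-1)u}\{H_E(u)-H_F(u)\}\,du .
\end{equation}
In particular $R_E(t)$ is monotone for $t\in\Rb$, and $Z_E(t)$ is monotone for $t>1$.

A letter of $F$ with log-ratio $u$ can be {\it split} into two letters with log-ratios $u\pm\delta$. The resulting pair $E$ satisfies $E\succeq F$, and $H_E-H_F$ is nonzero and supported in $[u-\delta,u+\delta]$.

Two ranges of the parameters are elementary. The first is settled by the exchange argument of \cite{Fur,Lei}.

\begin{Prop}\label{easy}
\begin{itemize}
\item[{\rm(i)}] If $\alpha\ne\beta$ and $\{\alpha,\beta\}\ne\{0,1\}$, the solutions are $k\{Z_E(\alpha)-Z_E(\beta)\}$ with $kg(\alpha)\ge0\ge kg(\beta)$.
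\item[{\rm(ii)}] If $0<\alpha=\beta<1$, the only solution is $0$.
\end{itemize}
\end{Prop}
{\it Proof}: (i) Symmetry and (P2) give
$$D(E)\{Z_F(\alpha)-Z_F(\beta)\}=D(F)\{Z_E(\alpha)-Z_E(\beta)\}.$$
By Eq.(\ref{diff}) and splitting, $Z_F(\alpha)-Z_F(\beta)$ is not identically zero, so $D$ has the stated form. For the same reason, (P1) holds exactly when $k\{g(\alpha)e^{\alpha u}-g(\beta)e^{\beta u}\}\ge0$ for all $u$.

(ii) We have $0\le D(E)\le D(E^n)=nZ_E(\alpha)^{n-1}D(E)\to0$. \hfill\qed

\medskip
For $\alpha,\beta\in\{0,1\}$, (P2) is ordinary additivity. The solutions are then $\int R_E\,d\nu$ with a finite positive measure $\nu$ on $\Rb$; see \cite[Theorem 2]{MPST}, and \cite{Haa} for finite sets. We shall not use this result. Exchanging $X$ and $Y$ reduces $\alpha=\beta<0$ to the remaining case. {\it From now on, $\alpha=\beta>1$.}

\section{Representation theorem for equal parameters}

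Put $\theta(t)=\max(-1,\min(1,t-\alpha))$, and fix a compact interval $I\subset(1,\infty)$ with centre $\alpha$ and length at most $2$. A {\it L\'evy measure} is a positive Borel measure $\nu$ on $\Rb\setminus\{\alpha\}$ with $\int\theta^2d\nu<\infty$. For $\varphi$ continuous on $\Rb$ and $C^2$ on $I$, define
\begin{equation}\label{T}
T\varphi=a\varphi''(\alpha)+b\varphi'(\alpha)+c\varphi(\alpha)+\int\{\varphi(t)-\varphi(\alpha)-\varphi'(\alpha)\theta(t)\}\,d\nu(t).
\end{equation}
The integrand is bounded by a constant times $\|\varphi\|\theta^2$, where $\|\varphi\|=\sup_{\Rb}|\varphi|+\sup_I|\varphi''|$. Thus $T$ is bounded in this norm, and dominated convergence applies to families bounded in it.

\begin{The}\label{main}
Let $\alpha=\beta>1$. For every solution $D$ there are unique $a\ge0$, $b,c\in\R$ and a unique L\'evy measure $\nu$ such that
\begin{equation}\label{rep}
D(E)=Z_E(\alpha)\,TR_E
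\end{equation}
for all pairs $E$. Conversely, for every $a\ge0$ and every L\'evy measure $\nu$, there are $b,c$ for which Eq.(\ref{rep}) is a solution.
\end{The}

The converse is proved in Section 4. For the direct part we need three lemmas. Call $E$ {\it nonlattice} if $|Z_E(t+i\tau)|<Z_E(t)$ for all real $t$ and $\tau\ne0$. This holds if $(\ell_1-\ell_2)/(\ell_1-\ell_3)$ is irrational, and it is preserved under products with arbitrary pairs. We say that $E$ {\it touches $F$ from above} if $R_E-R_F$ vanishes at $\alpha$ and is positive on $\Rb\setminus\{\alpha\}$.

\begin{Lem}\label{touch}
Let $E,F$ be nonlattice, let $E$ touch $F$ from above, and let $A$ be any pair. If
$$Z_A(\alpha)^2>K_E''(\alpha)/K_F''(\alpha),$$
then $E^n\otimes A\succeq F^n$ for all large $n$. Under the opposite strict inequality, this relation fails for all large $n$.
\end{Lem}
{\it Proof}: By Theorem \ref{bla}, we must decide whether
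\begin{equation}\label{goal}
H_{E^n\otimes A}(nz)\ge H_{F^n}(nz)
\end{equation}
for all $z$. For a nontrivial pair $G$, put
$$
J_G(z)=\sup_{t\ge1}\{(t-1)z-K_G(t)\},\qquad M_G(z)=\min_{0\le t\le1}\{K_G(t)+(1-t)z\}.
$$
The hypothesis gives $J_E\le J_F$ and $K_E'(\alpha)=K_F'(\alpha)$. Denote the last number by $z_0$.

{\it Step 1: $z$ near $z_0$.} We use the method of Bahadur and Rao \cite{BR}. Let $t>1$ solve $K_E'(t)=z$. Fourier inversion of Eq.(\ref{lap}) gives
$$
H_{E^n\otimes A}(nz)=\frac{e^{-nJ_E(z)}}{2\pi}\int_\R\chi_t(\tau)^n\,\frac{Z_A(t+i\tau)}{g(t+i\tau)}\,d\tau,\qquad
\chi_t(\tau)=e^{-i\tau z}\frac{Z_E(t+i\tau)}{Z_E(t)} .
$$
Here $\chi_t$ is the characteristic function of a centred random variable with finitely many values and variance $K_E''(t)$. The following estimates hold uniformly for $t\in I$, with suitable $\delta,k>0$.

On $|\tau|\le\delta$ we have $|\chi_t(\tau)|\le e^{-k\tau^2}$, and $\chi_t(\tau/\sqrt n)^n\to e^{-K_E''(t)\tau^2/2}$ locally uniformly in $\tau$. For fixed $N\ge1$, the range $\delta\le|\tau|\le N$ contributes an exponentially small amount to the integral, since $E$ is nonlattice. Finally, if $d\ne0$ is a difference of two log-ratios of $E$, expanding $|\chi_t|^2$ shows that $|\chi_t(\tau)|\le e^{-k\sin^2(d\tau/2)}$. So the integral of $|\chi_t|^n$ over any unit interval is $O(n^{-1/2})$. As $|g(t+i\tau)|\ge\tau^2$, the range $|\tau|>N$ contributes $O(n^{-1/2}/N)$. Letting $n\to\infty$ and then $N\to\infty$, we obtain
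$$
H_{E^n\otimes A}(nz)=\frac{Z_A(t)\,e^{-nJ_E(z)}}{g(t)\sqrt{2\pi nK_E''(t)}}\,(1+o(1))
$$
uniformly near $z_0$.

The same formula holds for $F^n$, with $A$ trivial and $K_F'(t)=z$. At $z_0$ the ratio of the two sides of Eq.(\ref{goal}) tends to $Z_A(\alpha)\{K_F''(\alpha)/K_E''(\alpha)\}^{1/2}$, which proves the last assertion. If this limit exceeds $1$, then $J_E\le J_F$ and the continuity of the prefactors give Eq.(\ref{goal}) on a fixed neighbourhood of $z_0$ for all large $n$.

{\it Step 2: the other values of $z$.} Here exponential rates suffice, as in \cite{MPST}. We may drop $A$, because $E^n\otimes A\succeq E^n$. For $G=(X,Y)$, let $S_n$ be the log-ratio of a word of length $n$. Then
\begin{gather*}
(1-e^{-1})X^n(S_n\ge u+1)\le H_{G^n}(u)\le X^n(S_n\ge u),\\
1-H_{G^n}(u)=X^n(S_n\le u)+e^uY^n(S_n>u).
\end{gather*}
Cram\'er's theorem \cite[Section 2.2]{DZ} therefore gives
\begin{equation}\label{cramer}
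\frac1n\log H_{G^n}(nz)\to-J_G(z)\quad(z<\ell_G^+),\qquad \frac1n\log\{1-H_{G^n}(nz)\}\to M_G(z).
\end{equation}
The strict inequalities at the orders $0$ and $1$ allow us to choose
$$K_E'(0)<z_-<K_F'(0),\qquad K_F'(1)<z_+<K_E'(1).$$

Let $z\in[z_+,\ell_F^+]$ and $z\ne z_0$. Since $z<\ell_E^+$, the supremum $J_E(z)$ is attained at some $t\ge1$, and $t\ne\alpha$. If $t>1$, then $K_E(t)>K_F(t)$. If $t=1$, then $J_E(z)=0$, while $z>K_F'(1)$. In both cases $J_E(z)<J_F(z)$. Since $J_E$ is continuous at $z$ and $J_F$ is lower semicontinuous, $J_E(z+\delta)<J_F(z-\delta)$ for small $\delta>0$. The functions $H$ are nonincreasing, so Eq.(\ref{cramer}) gives Eq.(\ref{goal}) on $[z-\delta,z+\delta]$ for large $n$.

Let $z\in[z_-,z_+]$. The minimum $M_E(z)$ is attained only in $(0,1)$. We have $K_E<K_F$ there, and $K_E=K_F$ at the endpoints. Hence $M_E(z)<M_F(z)$, and Eq.(\ref{goal}) follows on a neighbourhood of $z$ in the same way.

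By compactness, Eq.(\ref{goal}) holds on $[z_-,\ell_F^+]$ for all large $n$. For $z\ge\ell_F^+$ its right side is zero. For $z\le z_-$, put $G^*=(Y,X)$ and use
$$H_G(u)=1-e^u+e^uH_{G^*}(-u),\qquad R_{G^*}(t)=R_G(1-t).$$
The argument for $z\ge z_+$ applies to $E^*,F^*$, with $-z_-$ in place of $z_+$ and with no exceptional point. \hfill\qed

\medskip
For a solution $D$, put $L(E)=D(E)/Z_E(\alpha)$. Then $L\ge0$ and $L(E\otimes F)=L(E)+L(F)$. The function $L$ need not be monotone, but it satisfies the following substitute.

\begin{Lem}\label{min}
For each solution there is $\kappa\ge0$ such that, whenever $E$ touches $F$ from above,
$$L(E)-L(F)+\kappa\,(R_E-R_F)''(\alpha)\ge0.$$
\end{Lem}
{\it Proof}: Fix a nonlattice pair $U$. Put $E_m=E\otimes U^m$ and $F_m=F\otimes U^m$ for $m\ge1$, and define $\lambda_m\ge1$ by
$$
\lambda_m^2=\frac{K_{E_m}''(\alpha)}{K_{F_m}''(\alpha)}=1+\frac{(\alpha-1)(R_E-R_F)''(\alpha)}{K_F''(\alpha)+mK_U''(\alpha)} .
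$$
Every $\lambda>\lambda_m$ equals $Z_A(\alpha)$ for some $A$. Since $Z_{E_m}(\alpha)=Z_{F_m}(\alpha)$, Lemma \ref{touch} and (P1) give $\lambda\{nL(E_m)+L(A)\}\ge nL(F_m)$ for large $n$. Thus $\lambda_mL(E_m)\ge L(F_m)$, that is,
$$L(E)-L(F)+(\lambda_m-1)\{L(E)+mL(U)\}\ge0 .$$
Letting $m\to\infty$ proves the lemma with $\kappa=(\alpha-1)L(U)/(2K_U''(\alpha))$. \hfill\qed

\medskip
Let ${\cal W}$ be the set of smooth compactly supported functions $w$ on $\R$ with $w(0)=w(1)=0$.

\begin{Lem}\label{test}
Suppose that $D$ has the form (\ref{rep}), and let $w\in{\cal W}$. Then $T(\sigma w)$ is determined by $D$. If $D$ is jointly convex, then
\begin{equation}\label{conv}
T\big(\sigma w\,(2w(\alpha)-w)\big)\ge0 .
\end{equation}
\end{Lem}
{\it Proof}: Fix a nontrivial pair $B$ on two letters, and put $p(t)=x_1^ty_1^{1-t}/Z_B(t)$. This is a diffeomorphism of $\R$ onto $(0,1)$. First let $w=Q\circ p$, where
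$$Q(p)=\sum_{k=0}^Nq_k\binom Nkp^k(1-p)^{N-k}$$
is any polynomial vanishing at $p(0)$ and $p(1)$. In $B^N$, multiply both probabilities of each word containing the first letter $k$ times by $1+sq_k$. For small $|s|$ this gives a pair $E_s$, affine in $s$, with $Z_{E_s}=Z_B^N(1+sw)$. Hence
$$
D(E_s)=Z_B(\alpha)^N(1+sw(\alpha))\Big\{N\,TR_B+sT(\sigma w)-\frac{s^2}2T(\sigma w^2)+O(s^3)\Big\}.
$$
The terms of order at most one determine $T(\sigma w)$. Convexity makes the coefficient of $s^2$ nonnegative, which is Eq.(\ref{conv}).

For $w\in{\cal W}$, approximate $w\circ p^{-1}$ in $C^2[0,1]$ by polynomials vanishing at $p(0)$ and $p(1)$. The corresponding functions $\sigma w$ and $\sigma w^2$ converge in $\|\cdot\|$, because $\sigma$ has only simple poles, at $0$ and $1$. \hfill\qed

\medskip
{\it Proof of the direct part of Theorem \ref{main}}: The functions $(R_E-R_F)/k$, with $k\in\mathbb N$, form a vector space ${\cal G}$ over $\mathbb Q$. Since $L$ is additive and depends only on $R_E$, there is a $\mathbb Q$-linear $\Lambda:{\cal G}\to\R$ with $\Lambda(R_E)=L(E)$. Put $\Lambda_1(h)=\Lambda(h)+\kappa h''(\alpha)$. By Lemma \ref{min}, $\Lambda_1(h)\ge0$ whenever $h$ vanishes at $\alpha$ and is positive elsewhere. This is a minimum principle of the kind used by Courr\`ege \cite{Cou} for Markov generators.

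{\it Step 1: a reference function.} Take a pair $F_0$ with log-ratios $-1,0,1$. Put $P(t)=e^{-2t}(e^t-1)(e^t-e)$ and
$$Z_{E_0}(t)=Z_{F_0}(t)+\varepsilon P(t)(e^t-e^\alpha)^2 .$$
For small $\varepsilon>0$ all five coefficients are positive, so this defines a pair $E_0$ with log-ratios $-2,\dots,2$. We have $\sigma P>0$ on $\R$, including the limits at $0$ and $1$. Therefore $h_0=R_{E_0}-R_{F_0}$ is positive on $\R\setminus\{\alpha\}$. Moreover $h_0(\pm\infty)=1$, $h_0(\alpha)=h_0'(\alpha)=0$ and $h_0''(\alpha)>0$. Thus $h_0$ is comparable to $\theta^2$.

{\it Step 2: the measure.} Let ${\cal G}_0=\{h\in{\cal G}:h(\alpha)=h'(\alpha)=0\}$. For $h\in{\cal G}_0$, the quotient $h/h_0$ extends continuously to $\Rb$. Apply the minimum principle to $h_0$ and to $qh_0-h$, with rational $q>\max(h/h_0)$. We get
$$\Lambda_1(h_0)\ge0,\qquad \Lambda_1(h)\le\Lambda_1(h_0)\max(h/h_0).$$
So $h/h_0\mapsto\Lambda_1(h)$ is Lipschitz in the supremum norm, and it extends to a real linear functional on the closure of its domain. By the Hahn--Banach theorem it extends to a functional on $C(\Rb)$ dominated by $\Lambda_1(h_0)\max(\cdot)$. Such a functional is positive, so it is given by a finite positive measure $m$. Put
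$$\nu=h_0^{-1}\,m|_{\Rb\setminus\{\alpha\}},\qquad a=\frac{m(\{\alpha\})}{h_0''(\alpha)}-\kappa .$$
Then $\nu$ is a L\'evy measure, and $\Lambda=T_0$ on ${\cal G}_0$, where $T_0$ is the operator (\ref{T}) with $b=c=0$.

{\it Step 3: the constants $b,c$.} It follows that $(\Lambda-T_0)(h)=\eta(h(\alpha),h'(\alpha))$ for an additive function $\eta$ on a subgroup of $\R^2$. Consider the pairs with
$$Z_E(t)=Z_{E_0}(t)+P(t)(s_1+s_2e^t),$$
where $|s_1|,|s_2|$ are small. Since $P(\alpha)\ne0$, the affine map $(s_1,s_2)\mapsto(Z_E(\alpha),Z_E'(\alpha))$ is invertible. So the points $(R_E(\alpha),R_E'(\alpha))$ fill an open set, and the subgroup is $\R^2$. On this open set $\eta$ is bounded below, because $L\ge0$ and $\|R_E\|$ is bounded. An additive function with this property is linear. This proves Eq.(\ref{rep}), so far with $a\in\R$.

{\it Step 4: $a\ge0$.} For $s\to\infty$, consider
\begin{equation}\label{Gs}
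G_s=\big((e^{(1-\alpha)s},1-e^{(1-\alpha)s}),\ (e^{-\alpha s},1-e^{-\alpha s})\big).
\end{equation}
Its log-ratios are $s$ and $o(1)$, and both terms of $Z_{G_s}(\alpha)$ tend to $1$. Hence
$$K_{G_s}(\alpha)\to\log2,\qquad K_{G_s}'(\alpha)\sim s/2,\qquad K_{G_s}''(\alpha)\sim s^2/4.$$
Also $\sup|R_{G_s}|=O(s)$, $R_{G_s}'(\alpha)=O(s)$ and $\|R_{G_s}\|=O(s^2)$. By dominated convergence, the integral in $TR_{G_s}$ is $o(s^2)$. Thus $0\le L(G_s)/s^2\to a/(4(\alpha-1))$.

{\it Step 5: uniqueness.} Suppose that $T$ and $T'$ give the same $D$. Lemma \ref{test} with $w=g\varphi$ gives $(T-T')(r\varphi)=0$ for all $\varphi\in C_c^\infty(\R)$. Taking $\varphi$ supported away from $\alpha$, we see that the measures agree on $\R\setminus\{\alpha\}$. So $T-T'$ is a combination of derivatives at $\alpha$ of order at most two and evaluations at $\pm\infty$. Taking $\varphi$ supported near $\alpha$ removes the former. The latter vanish too, since $\ell_E^+$ and $-\ell_E^-$ can be arbitrary positive numbers. Hence $T=T'$. Functions vanishing near $\alpha$ now determine $\nu$, and then $a,b,c$ are determined. \hfill\qed

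\section{Characterizations of the constants}

Every function of the form (\ref{rep}) satisfies (P2). To decide when it satisfies (P1), put
$$
\Phi(E,u)=g(\alpha)\,TR_E+T\psi_{E,u},\qquad \psi_{E,u}(t)=r(t)e^{(t-\alpha)u}\frac{Z_E(\alpha)}{Z_E(t)},
$$
for $\ell_E^-<u<\ell_E^+$. The function $\psi_{E,u}$ vanishes at $\pm\infty$. The number $\Phi(E,u)$ is obtained by differentiating Eq.(\ref{rep}) with respect to $Z_E$ in the direction $g(t)e^{(t-\alpha)u}$.

\begin{Prop}\label{crit}
The function (\ref{rep}) is a solution if and only if $\Phi(E,u)\ge0$ whenever $\ell_E^-<u<\ell_E^+$. If $\nu$ is supported in a bounded interval, then $\Phi(E,u)$ is defined for all pairs $E$ and all real $u$, and the condition is equivalent to $\Phi\ge0$ everywhere.
\end{Prop}
{\it Proof}: Let $E\succeq F$. We may assume that $E$ is nontrivial. The log-ratios of $F$ lie in $[\ell_E^-,\ell_E^+]$, and $H_E-H_F$ vanishes outside this interval. For $0<s<1$, let $E_s$ be the {\it direct mixture}, obtained by placing $E$ and $F$ on disjoint sets with weights $s$ and $1-s$. Then $Z_{E_s}=sZ_E+(1-s)Z_F$ and $\ell_{E_s}^\pm=\ell_E^\pm$. The derivative $\partial_sR_{E_s}=\sigma(Z_E-Z_F)/Z_{E_s}$ is bounded in $\|\cdot\|$, locally uniformly in $s$. Hence Eq.(\ref{diff}) gives
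\begin{equation}\label{der}
\frac d{ds}D(E_s)=\int_{\ell_E^-}^{\ell_E^+}\Phi(E_s,u)\,e^{(\alpha-1)u}\{H_E(u)-H_F(u)\}\,du .
\end{equation}
The exchange of $T$ and the integral is justified on $I$ by the uniform $C^2$ bound on $\psi$, and outside $I$ by $\psi\ge0$.

Suppose that $\Phi\ge0$. Then $D(E_s)$ is nondecreasing, and it tends to $D(E)$ as $s\to1$. As $s\to0$, we have $R_{E_s}\to R_F$ boundedly on $\R$ and in $C^2(I)$, while $R_{E_s}(\pm\infty)\ge R_F(\pm\infty)$. So $D(E)\ge\lim_{s\to0}D(E_s)\ge D(F)$.

Conversely, suppose that $\Phi(G,u_0)<0$. Remove small portions of two letters of $G$ with log-ratios $\ell_G^\pm$, and merge them into a new letter with log-ratio $u_0$. Call the result $F$, and obtain $E$ by splitting the new letter with a small $\delta$. As the portions and $\delta$ tend to zero, $R_{E_s}\to R_G$ and $\psi_{E_s,u}\to\psi_{G,u_0}$ in $\|\cdot\|$, uniformly for $0<s<1$ and $|u-u_0|\le\delta$. So we can make Eq.(\ref{der}) negative for all $s$. Since $\ell_E^\pm=\ell_F^\pm$, the limits at the endpoints are $D(F)$ and $D(E)$. Thus $D(E)<D(F)$, and (P1) fails.

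For the last assertion, take the direct mixture of $E$ with a pair whose log-ratios lie on both sides of $u$, and let the weight of that pair tend to zero. \hfill\qed

\medskip
We now solve this inequality for the basic examples. Part (i) below lists all solutions with $\nu=0$ and contains Eq.(\ref{example}). For $t>1$, put
$$
\Delta_E(t)=K_E(t)-K_E(\alpha)-(t-\alpha)K_E'(\alpha),\qquad
\gamma(t)=(t-\alpha)\frac{g'(\alpha)}{g(\alpha)}-\log\frac{g(t)}{g(\alpha)} .
$$
The number $\Delta_E(t)$ is the relative entropy of the escort distribution of order $\alpha$ with respect to that of order $t$. Since $\log g$ is concave on $(1,\infty)$, we have $\gamma\ge0$.

\begin{The}\label{sharp}
Let $\alpha=\beta>1$.
\begin{itemize}
\item[{\rm(i)}] The function $Z_E(\alpha)\{a_2K_E''(\alpha)+a_1K_E'(\alpha)+a_0K_E(\alpha)\}$ is a solution if and only if
$$a_2\ge0,\qquad a_1\ge0,\qquad a_0\ge c_\alpha a_2,\qquad a_1^2\le4a_2(a_0-c_\alpha a_2).$$
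\item[{\rm(ii)}] For $t>1$ and $t\ne\alpha$, the function $Z_E(\alpha)\{\Delta_E(t)+a_0K_E(\alpha)\}$ is a solution if and only if $a_0\ge\gamma(t)$.
\end{itemize}
\end{The}
{\it Proof}: Both functions have the form $Z_E(\alpha)\,SK_E$, with a linear functional $S$ supported in $(1,\infty)$. Therefore $\Phi(E,u)=g(\alpha)S(K_E+e^\omega)$, where
$$\omega(t)=\log\frac{g(t)}{g(\alpha)}+(t-\alpha)u-K_E(t)+K_E(\alpha).$$
We have $\omega(\alpha)=0$ and $\omega''(\alpha)=-c_\alpha-K_E''(\alpha)$. As $u$ varies, $v=\omega'(\alpha)$ takes every real value.

(i) The terms containing $K_E''(\alpha)$ cancel, and
$$\frac{\Phi(E,u)}{g(\alpha)}=\{a_2v^2+a_1v+a_0-c_\alpha a_2\}+a_1K_E'(\alpha)+a_0K_E(\alpha).$$
The stated conditions suffice, because $K_E(\alpha)\ge0$ and $K_E'(\alpha)\ge0$. Conversely, a trivial $E$ shows that the polynomial in braces must be nonnegative. The pairs (\ref{Gs}), with $v=0$, show that $a_1\ge0$.

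(ii) Since $K_E+\omega-\log g$ is affine, $\Delta_E(t)+\omega(t)-(t-\alpha)v=-\gamma(t)$. Hence
$$\frac{\Phi(E,u)}{g(\alpha)}=\{e^{\omega(t)}-1-\omega(t)\}+a_0-\gamma(t)+a_0K_E(\alpha).$$
This is nonnegative if $a_0\ge\gamma(t)$. For necessity, take $E$ trivial and choose $u$ with $\omega(t)=0$. \hfill\qed

\medskip
{\it Proof of the converse part of Theorem \ref{main}}: Given $a$ and $\nu$, let $D(E)/Z_E(\alpha)$ be
$$
\frac a{\alpha-1}\{K_E''(\alpha)+c_\alpha K_E(\alpha)\}+\int_I\frac{\Delta_E(t)+\gamma(t)K_E(\alpha)}{t-1}\,d\nu(t)+\int_{\Rb\setminus I}R_E\,d\nu .
$$
The integrals converge, since $\Delta_E$ and $\gamma$ are $O(\theta^2)$ on $I$. After multiplication by $Z_E(\alpha)$, the first two terms are monotone by Theorem \ref{sharp}. The third becomes a product of nonnegative monotone functions. So $D$ is a solution. Finally, $K_E=(t-1)R_E$ on $I$ gives
\begin{align*}
K_E''(\alpha)&=(\alpha-1)R_E''(\alpha)+2R_E'(\alpha),\\
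\frac{\Delta_E(t)}{t-1}&=R_E(t)-R_E(\alpha)-(t-\alpha)R_E'(\alpha)+\frac{(t-\alpha)^2}{t-1}R_E'(\alpha).
\end{align*}
Thus $D$ has the form (\ref{rep}) with the prescribed $a$ and $\nu$. \hfill\qed

\section{Properties of the solutions}

Proposition 5.2 of \cite{Fur} lists five properties of $D_{\alpha,\beta}$: nonnegativity, symmetry, possibility of extension, joint convexity and monotonicity. Every solution is nonnegative, symmetric and monotone. Its formula (\ref{rep}) is unchanged if we adjoin a letter with $x_j=y_j=0$ and omit it from $Z_E$. By dominated convergence, a solution is also continuous in the strictly positive entries, although this was not assumed. Joint convexity is a real restriction, and it makes the classification fully explicit.

\begin{The}\label{convex}
Let $\alpha=\beta>1$. The jointly convex solutions are exactly the functions
\begin{equation}\label{cvx}
D(E)=b_0Z_E'(\alpha)+c_0Z_E(\alpha)\log Z_E(\alpha)+\int_{(0,1)}Z_E(\alpha)\log\frac{Z_E(\alpha)}{Z_E(t)}\,d\mu(t),
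\end{equation}
where $b_0\in\R$, $c_0\ge0$, $\mu$ is a finite positive measure of total mass $|\mu|$, and
\begin{equation}\label{cond}
b_0\{g'(\alpha)+g(\alpha)u\}+g(\alpha)(c_0+|\mu|)+\int_{(0,1)}t(1-t)e^{(t-\alpha)u}\,d\mu(t)\ge0
\end{equation}
for all $u\in\R$.
\end{The}
{\it Proof}: Let $D$ be a jointly convex solution, with representation (\ref{rep}). Put
$$X=(\tfrac12,\tfrac14,\tfrac14),\qquad Y=(\tfrac14,\tfrac12,\tfrac14),\qquad U_s=(s^2,s^2,1-2s^2),$$
and $F_s=s(X,Y)+(1-s)(U_s,U_s)$. Convexity gives $D(F_s)\le sD((X,Y))\to0$ as $s\to0$. But $R_{F_s}\to0$ boundedly on $\R$ and in $C^2(I)$, while $R_{F_s}(\pm\infty)\to\log2$. Hence $\nu$ has no mass at $\pm\infty$.

Next apply Eq.(\ref{conv}) to $w\in{\cal W}$ supported outside $[0,1]$, with $w(\alpha)=0$. We obtain
$$2a\sigma(\alpha)w'(\alpha)^2+\int\sigma w^2\,d\nu\le0 .$$
Since $\sigma>0$ on $\R\setminus[0,1]$, it follows that $a=0$ and that $\nu$ is a finite measure on $[0,1]$. Put $\mu=|\sigma|\nu$ on $(0,1)$. Then there are constants $b_0,c_1$ such that, for $f=K_E$ or $f\in{\cal W}$,
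$$T(\sigma f)=b_0f'(\alpha)+c_1f(\alpha)-\nu(\{0\})f'(0)+\nu(\{1\})f'(1)-\int f\,d\mu .$$
For $w\in{\cal W}$ equal to $1$ near $\alpha$, Eq.(\ref{conv}) now reads
$$c_1-2\nu(\{0\})w'(0)+2\nu(\{1\})w'(1)-\int w(2-w)\,d\mu\ge0 .$$
Take $0\le w\le1$, vanishing near $0$ and $1$ and increasing to $1$ on $(0,1)$. This gives $|\mu|\le c_1$. Then take $|w|\le1$ with arbitrary slopes at $0$ and $1$. This gives $\nu(\{0\})=\nu(\{1\})=0$. We have proved Eq.(\ref{cvx}), with $c_0=c_1-|\mu|\ge0$.

For any function of this form, differentiation gives
\begin{align*}
\Phi(E,u)={}&b_0\{g'(\alpha)+g(\alpha)u\}+c_0g(\alpha)\{1+K_E(\alpha)\}\\
&+\int\Big[g(\alpha)\{1+K_E(\alpha)-K_E(t)\}+t(1-t)e^{(t-\alpha)u+K_E(\alpha)-K_E(t)}\Big]d\mu(t).
\end{align*}
Since $K_E(\alpha)\ge0\ge K_E(t)$ for $0<t<1$, this is smallest when $E$ is trivial. By Proposition \ref{crit}, (P1) is therefore equivalent to Eq.(\ref{cond}).

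It remains to check joint convexity. The functions $z\log z$ and $z\log(z/z')$ are convex, so Eq.(\ref{cvx}) is convex along direct mixtures. A convex combination of two pairs on the same set is the image of their direct mixture under a transition matrix. Hence (P1) implies joint convexity. \hfill\qed

\medskip
Letting $u\to\pm\infty$ in Eq.(\ref{cond}) shows that $b_0\ge0$, and that $b_0>0$ requires $\mu\ne0$. Conversely, if $\mu\ne0$, every $b_0\ge0$ is allowed once $c_0$ is large enough. Thus the limit $Z_E'(\alpha)$ of Furuichi's family can be completed to a jointly convex solution, and orders in $(0,1)$ are needed to do so. For example, for $\alpha=2$ we may take
$$Z_E'(2)+Z_E(2)\log\frac{Z_E(2)}{Z_E(1/2)},$$
because $5+2u+\frac14e^{-3u/2}>0$ for all $u$.

\section{Conclusion}

Under monotonicity and additivity for products, the uniqueness theorem of \cite{Fur} holds for strictly positive distributions whenever the two weights differ. For $0<\alpha=\beta<1$ only the zero function remains. For $\alpha=\beta$ outside $[0,1]$ uniqueness fails, and Theorem \ref{main} gives the extent of the failure. A second derivative in the order and any L\'evy measure can occur, while higher derivatives cannot. By the uniqueness of the representation, a solution with $a>0$ or with infinite $\nu$ is not $Z_E(\alpha)$ times a positive mixture of R\'enyi relative entropies.

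No nonzero solution with $\alpha=\beta>1$ is an $f$-divergence. Indeed, an $f$-divergence is jointly convex, and it is affine along direct mixtures. Along the direct mixture of a trivial and a nontrivial pair, the last two terms of Eq.(\ref{cvx}) are strictly convex unless they vanish. So $c_0=0$ and $\mu=0$, and Eq.(\ref{cond}) gives $b_0=0$.

For a general L\'evy measure, the admissible constants $(b,c)$ are described by the inequality of Proposition \ref{crit}. We have reduced it to explicit conditions only in the cases of Theorems \ref{sharp} and \ref{convex}.

\begin{thebibliography}{99}
\bibitem{BR} R.~R.~Bahadur and R.~Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. 31 (1960), 1015--1027.
\bibitem{Bal} A.~Balsubramani, All you need is log, arXiv:2606.27349.
\bibitem{Bla} D.~Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953), 265--272.
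\bibitem{BNW} P.~Boes, N.~H.~Y.~Ng and H.~Wilming, The variance of relative surprisal as single-shot quantifier, arXiv:2009.08391.
\bibitem{Cou} Ph.~Courr\`ege, Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum, S\'eminaire Brelot--Choquet--Deny 10 (1965/66).
\bibitem{CCY} R.~Cruz, F.~P.~Calmon and Q.~Yu, A complete characterization of tensorizable $f$-divergences, arXiv:2608.28556.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
\bibitem{FFHT} M.~U.~Farooq, T.~Fritz, E.~Haapasalo and M.~Tomamichel, Matrix majorization in large samples, arXiv:2301.07353.
\bibitem{Fur} S.~Furuichi, An axiomatic characterization of a two-parameter extended relative entropy, arXiv:0810.5399.
\bibitem{Haa} E.~Haapasalo, Barycentric decompositions for extensive monotone divergences, arXiv:2509.18725.
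\bibitem{Hob} A.~Hobson, A new theorem of information theory, J. Stat. Phys. 1 (1969), 383--391.
\bibitem{Lei} T.~Leinster, A short characterization of relative entropy, arXiv:1712.04903.
\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, Econometrica 89 (2021), 475--506.
\bibitem{San} W.~Sander, Weighted additive information measures, Internat. J. Math. Math. Sci. 13 (1990), 417--423.
\end{thebibliography}

\end{document}
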